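# Depth of facet-defining split cuts: an angular guarantee and matching hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q\subset\mathbb R^n$ be a full-dimensional rational split polyhedron that does not contain the origin $O$. A facet-defining cut is a facet inequality of $Q$ violated by $O$. Such cuts need not imply the deepest Euclidean cut, and we determine how much depth can be lost. Suppose that $Q$, seen from $O$, has angular width at least $w$, where $0<w\le\pi/2$. A polynomial algorithm finds at most $k\le n$ facet-defining cuts that together keep a fraction $\gamma(w,k,n)\ge\sqrt{k/n}\,\tan(w/2)$ of the maximal depth. For $k=n$ the fraction is $\sin w$, so the deepest cut is decomposed exactly when $w=\pi/2$. For every fixed $w<\pi/2$, deciding whether a decomposition exists is NP-complete, and improving the approximation ratio $\gamma$ by any constant factor is NP-hard.

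## Introduction

When a fractional vertex $O$ of a linear relaxation is separated from a disjunctive hull $Q$, three properties of the cuts are desirable:

- they define facets of $Q$;
- they are deep, that is, they push the relaxation far from $O$;
- there are few of them.

Cadoux [3] approaches the first two through the reverse polar $Q^-$ of Balas [1], whose extreme points are the facet-defining cuts [6]. He shows that these cuts imply the deepest one exactly when the projection of $O$ onto $Q^-$ is a convex combination of extreme points. He also gives a convergent algorithm for this decomposition on bounded sets. Since $Q^-$ is unbounded, it is truncated, and the resulting cuts may no longer define facets. The decomposition may also fail to exist [3, Figure 5]. No test for this failure is given, nor a bound on the depth lost.

The subject is pursued in [4]. Conforti and Wolsey [5] obtain, almost surely, a violated facet or improper face from one linear program. Balas and Kazachkov [2] give conditions under which their disjunctive cuts define facets, and Hosseini and Turner [9] compute deepest Benders cuts. The deepest cut can always be decomposed in polynomial time into facet inequalities [8], but some of these may be satisfied by $O$, and are then not cuts. On the negative side, it is NP-hard to find an optimal vertex of an unbounded polyhedron [7], or to enumerate the facets of the convex hull of two polytopes [17]. We know of no earlier sharp comparison between the Euclidean depth of facet-defining split cuts and the maximal depth.

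Our comparison rests on one parameter, the angular width $w(Q)$ of $Q$ as seen from $O$. For full-dimensional rational split polyhedra we prove the following.

1. If $0<w\le\min\{w(Q),\pi/2\}$ and $1\le k\le n$, at most $k$ facet-defining cuts keeping a fraction $\gamma(w,k,n)$ of the maximal depth can be computed in polynomial time, without truncation (Theorem 3.2). In particular, the decomposition sought in [3] exists and is found whenever $w(Q)\ge\pi/2$.
2. For each fixed $w<\pi/2$, the factor $\gamma$ cannot be improved by a constant. Unless P = NP, this remains true when the algorithm is compared only with the best $k$ facet-defining cuts (Theorem 6.1 and Corollary 6.2).
3. The existence of the decomposition is NP-complete, even when $w(Q)\ge w$ for a fixed $w<\pi/2$. With no bound on the width, the deepest facet-defining cut is NP-hard to approximate even within exponential factors (Corollary 6.2).

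Section 1 defines depth and width, and section 2 the factor $\gamma$. Section 3 presents the algorithm. Section 4 describes the cones on which its analysis is asymptotically tight. Section 5 turns these cones into split polyhedra, and section 6 derives the hardness results.

## 1 Reverse polar and angular width of a polyhedron

Let $Q\subset\mathbb R^n$, $n\ge2$, be a full-dimensional polyhedron with $O\notin Q$. Its support function, reverse polar and normal cone are
$$\sigma_Q(d)=\sup_{x\in Q}d\cdot x,\qquad Q^-=\{d:\sigma_Q(d)\le-1\},\qquad N_Q=\{d:\sigma_Q(d)\le0\}.$$
We identify $d\in Q^-$ with the cut $d\cdot x\le-1$, and call it a *facet cut* if it defines a facet of $Q$. Norms without a subscript are Euclidean.

Let $q^*$ be the projection of $O$ onto $Q$, and set $\delta(Q)=\|q^*\|$. The deepest cut is $d^*=-q^*/\|q^*\|^2$. It is the unique shortest vector of $Q^-$ [3, Theorem 2.5].

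**Definition (Depth)** The depth $\delta(D)$ of a finite nonempty set $D$ of cuts is the distance from $O$ to $\{x: d\cdot x\le-1\text{ for all }d\in D\}$.

The following standard fact expresses depth in the dual space.

**Lemma 1.1** *Let $y$ be the shortest vector of $\operatorname{conv}D$. Then $\delta(D)=1/\|y\|$, and this distance is attained at $-y/\|y\|^2$. Consequently,*
$$D\text{ implies the deepest cut}\iff\delta(D)=\delta(Q)\iff d^*\in\operatorname{conv}D.$$

**Proof** A point satisfying the cuts satisfies $y\cdot x\le-1$, so its norm is at least $1/\|y\|$. The point $-y/\|y\|^2$ satisfies them because $d\cdot y\ge\|y\|^2$ for $d\in D$. The equivalences follow since $y\in Q^-$. ∎

**Definition (Angular width)** The angular width of $Q$ is
$$w(Q)=\pi-\max\{\angle(u,u'):u,u'\in N_Q\setminus\{0\}\}.$$

This is the smallest opening of a wedge $\{x:u\cdot x\le0,\ u'\cdot x\le0\}$ containing $Q$. It is positive because $Q$ is full-dimensional. Maximal angles of cones are studied in [10].

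**Lemma 1.2** *Let $0<w\le\pi/2$. Nonzero vectors $u,u'$ satisfy $\angle(u,u')\le\pi-w$ if and only if $\|u+su'\|\ge\|u\|\sin w$ for all $s\ge0$. Hence $w(Q)\ge w$ if and only if*
$$\|u+u'\|\ge\|u\|\sin w\qquad\text{for all }u,u'\in N_Q.\tag{1}$$

**Proof** Let $\theta=\angle(u,u')$. The minimum of $\|u+su'\|$ over $s\ge0$ is $\|u\|$ if $\theta\le\pi/2$, and $\|u\|\sin\theta$ otherwise. ∎

## 2 The guaranteed fraction of depth

For $0<w\le\pi/2$, write $W=1/\sin^2w$ and $T=\cot(w/2)\ge1$, so that $4W=(T+1/T)^2$. Define
$$h(V,U)=\max_{0\le t\le1}\,(1-t+tU)\Big(1-t+t\frac VU\Big),\qquad \Omega_w=\{(V,U)\in[1,\infty)^2:h(V,U)\le W\},$$
and, for $0\le\kappa\le1$,
$$\Phi_w(\kappa)=\max\{\kappa V+(1-\kappa)U:(V,U)\in\Omega_w\}.$$

**Definition (Guaranteed fraction)** For $1\le k\le n$, set
$$\gamma(w,k,n)=\sqrt{\frac{k}{n\,\Phi_w(\kappa)}},\qquad\text{where }\kappa=\frac{k-1}{n-1}.\tag{2}$$

**Lemma 2.1** *The set $\Omega_w$ is a nonempty compact subset of $[1,T^2]^2$, and $\Phi_w(\kappa)=\kappa+(1-\kappa)T^2$ for $\kappa\le1/2$. Moreover,*
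$$\sqrt{k/n}\,\tan(w/2)\le\gamma(w,k,n)\le\sqrt{k/n}\,\sin w,$$
*with equality on the left for $k=1$ and on the right for $k=n$.*

**Proof** Let $(V,U)\in\Omega_w$. Taking $t=1$ gives $V\le W\le T^2$. Taking $t=1/2$ gives
$$1+U+V+V/U\le2+T^2+T^{-2}.$$
Since $V\ge1$, this yields $U+1/U\le T^2+T^{-2}$, hence $U\le T^2$. Then $V/U\ge T^{-2}$, so $U+V\le1+T^2$. Compactness follows from the continuity of $h$.

The point $(W,W)$ belongs to $\Omega_w$. So does $(1,T^2)$, for which the product defining $h$ equals $1+t(1-t)(T-1/T)^2\le W$. Thus $W\le\Phi_w\le T^2$ and $\Phi_w(1)=W$. For $\kappa\le1/2$,
$$\kappa V+(1-\kappa)U=\kappa(U+V)+(1-2\kappa)U\le\kappa+(1-\kappa)T^2,$$
with equality at $(1,T^2)$. ∎

## 3 Selection algorithm

In this section, $Q$ is given as the projection of an explicit rational polyhedron. This covers every *split polyhedron*, that is, the closed convex hull of
$$R\cap\{x:c\cdot x\le c_0\}\quad\text{and}\quad R\cap\{x:c\cdot x\ge c_0+1\},$$
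where $R$ is described by inequalities and all data are rational. Indeed, Balas's formulation [1] applies once empty terms have been removed.

We use two classical results.

- Rational convex quadratic programs can be solved exactly in polynomial time [11].
- If $d\ne0$ is rational and $\sigma_Q(d)<\infty$, the inequality $d\cdot x\le\sigma_Q(d)$ can be written in polynomial time as a positive combination of at most $n$ facet inequalities of $Q$ [8, Theorem 6.5.14].

### 3.1 The algorithm

For an index set $I$, write $a(I)=\sum_{i\in I}a_i$ and $\alpha(I)=\sum_{i\in I}\alpha_i$.

**Algorithm 1 (Selection of $k$ facet cuts)** The input is $Q$ and $k\in\{1,\dots,n\}$.

*Step 1 (Projection).* Compute $q^*$ and $d^*$.

*Step 2 (Decomposition).* Write $d^*$ as a sum of at most $n$ vectors $a_i$ such that each inequality $a_i\cdot x\le a_i\cdot q^*$ defines a facet of $Q$.

*Step 3 (Filtering).* Discard the $a_i$ with $a_i\cdot q^*\ge0$. Multiply the others by a common factor so that the numbers $\alpha_i=-a_i\cdot q^*$ sum to $1$. Add zero vectors, with $\alpha_i=0$, to obtain a list $a_1,\dots,a_n$.

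*Step 4 (Deletion).* With $\kappa$ as in (2), set
$$v=\sum_ia_i,\qquad H=\kappa\|v\|^2+(1-\kappa)\sum_i\|a_i\|^2,\qquad f(I)=2H\alpha(I)-\|a(I)\|^2.$$
Let $\bar f(J)$ be the mean of $f$ over the $k$-element subsets of $J$. Start from $J=\{1,\dots,n\}$. While $|J|>k$, remove an index $i$ maximizing $\bar f(J\setminus\{i\})$. Return
$$D=\{a_i/\alpha_i:i\in J,\ \alpha_i>0\}.$$

The two results above implement Steps 1 and 2. The facet inequalities are tight at $q^*$ because their positive combination is. Step 4 is polynomial because, for $|J|=j$,
$$\bar f(J)=\frac kj\Big(2H\alpha(J)-\sum_{i\in J}\|a_i\|^2\Big)-\frac{k(k-1)}{j(j-1)}\sum_{i,l\in J,\ i\ne l}a_i\cdot a_l,\tag{3}$$
where the last term is omitted if $k=1$.

### 3.2 Depth of the cuts

Step 4 is a derandomized sampling argument of Maurey's type [14]. The main point is that the width controls both terms of $H$ jointly. The algorithm commutes with scaling, so we assume $\delta(Q)=1$ in the analysis.

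**Lemma 3.1** *Let $0<w\le\min\{w(Q),\pi/2\}$. After Step 3, put $V=\|v\|^2$ and $U=\max\{V,\sum_i\|a_i\|^2\}$. Then $(V,U)\in\Omega_w$.*

**Proof** In Step 2 the numbers $-a_i\cdot q^*$ sum to $1$. The factor in Step 3 is therefore at most $1$, and $r=d^*-v$ is a nonnegative combination of the vectors of Step 2. It follows that $r\cdot x\le r\cdot q^*=0$ on $Q$. Thus $r\in N_Q$. The vectors $a_1,\dots,a_n$ of Step 3 also lie in $N_Q$.

We have $V\ge1$ because $v\cdot q^*=-1$. Applying (1) to $v$ and $r$ gives $V\le W$. Since $h(V,V)=V$, this settles the case $U=V$.

Otherwise $U=\sum_i\|a_i\|^2\ge1$. Fix $t\in(0,1]$, and let $I$ contain each index independently with probability $t$. Then
$$u:=a(I)=tv+\zeta,\qquad \mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2=t(1-t)U.$$
Set
$$\tau=\frac1{1-t+tU}\in(0,1],\qquad\mu=1-\tau(1-t)=\tau tU,\qquad u'=(1-\tau)(v-u)+\mu r.$$
Both $u$ and $u'$ lie in $N_Q$, and $u+u'=\mu d^*+\tau\zeta$. Hence
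$$\mathbb E\|u+u'\|^2=\mu^2+\tau^2t(1-t)U=\tau tU,\qquad \mathbb E\|u\|^2=tU\Big(1-t+t\frac VU\Big).$$
Squaring (1) and taking expectations gives $(1-t+tU)(1-t+tV/U)\le W$. For $t=0$ this inequality is trivial. ∎

**Theorem 3.2 (Depth guarantee)** *Let $Q\subset\mathbb R^n$, $n\ge2$, be the projection of an explicit rational polyhedron. Assume that $Q$ is full-dimensional and $O\notin Q$. For $1\le k\le n$, Algorithm 1 returns in polynomial time a set $D$ of at most $k$ facet cuts such that*
$$\delta(D)\ge\gamma(w,k,n)\,\delta(Q)\qquad\text{whenever }0<w\le\min\{w(Q),\pi/2\}.$$
*For $k=n$, this reads $\delta(D)\ge\delta(Q)\sin w$. If $k=n$ and $w(Q)\ge\pi/2$, then $d^*\in\operatorname{conv}D$.*

**Proof** By (3), the initial value of $\bar f(J)$ is $kH/n>0$. When $|J|>k$, the number $\bar f(J)$ is the mean of the numbers $\bar f(J\setminus\{i\})$, so no deletion decreases it. The final set therefore satisfies $f(J)\ge kH/n$.

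In particular $\alpha(J)>0$, and $a(J)/\alpha(J)\in\operatorname{conv}D$. By Lemma 1.1 and the arithmetic-geometric mean inequality,
$$H^2\delta(D)^2\ge\frac{H^2\alpha(J)^2}{\|a(J)\|^2}\ge f(J)\ge\frac{kH}n.$$
Lemma 3.1 gives $H\le\Phi_w(\kappa)$, which proves the bound. The last two statements follow from Lemmas 2.1 and 1.1. ∎

**Remark** The algorithm does not need to know $w(Q)$. For $k=1$, the bound $\tan(w/2)/\sqrt n$ is reminiscent of Steinhagen's inequality between inradius and width [16].

**Example** Split a covering relaxation $\{x\ge0:Ax\ge b\}$, with $A\ge0$, on one variable, and move the fractional vertex to $O$. Then $Q$ contains a translate of $\mathbb R^n_+$. Hence $N_Q\subset\mathbb R^n_-$ and $w(Q)\ge\pi/2$, so Algorithm 1 with $k=n$ decomposes the deepest cut into facet cuts.

## 4 Case of a symmetric cone

We now show that the constraints defining $\Omega_w$ are essentially the only ones that the width imposes.

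Let $p$ be a positive perfect square, and let $\rho\ge0$ and $\beta\ge1$ be rational. Set $V=1+\rho^2$ and $U=\beta^2$. For $\lambda\in\mathbb R^p$, denote by $\bar\lambda$ the mean of its entries. Define a linear map into $\mathbb R\times\mathbb R^p$ by
$$Y(\mu,\lambda)=\Big(\rho(\mu-\bar\lambda),\ \frac{\bar\lambda\mathbf 1+\beta(\lambda-\bar\lambda\mathbf 1)}{\sqrt p}\Big).$$
It satisfies
$$Y(\mu,\lambda)\cdot Y(\mu',\lambda')=\rho^2(\mu-\bar\lambda)(\mu'-\bar\lambda')+(1-U)\bar\lambda\bar\lambda'+\frac Up\,\lambda\cdot\lambda'.\tag{4}$$
Put $y_i=Y(0,pe_i)$ for $1\le i\le p$, $r=Y(1,0)$ and $y_0=Y(1,\mathbf 1)$. Then
$$y_0=r+\frac1p\sum_{i=1}^py_i,\qquad\|y_0\|=1,\qquad y_i\cdot y_0=1,\qquad r\cdot y_0=0.\tag{5}$$
Consider the translated cone
$$G=\{x\in\mathbb R^{p+1}:\ r\cdot x\le0,\quad y_i\cdot x\le-1\ (1\le i\le p)\}.$$

**Theorem 4.1** *The polyhedron $G$ is full-dimensional, and its deepest cut is $y_0$. Moreover:*

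1. *every convex combination of at most $k$ of the vectors $y_1,\dots,y_p$ has squared norm at least $V+U(p-k)/k$;*
2. *if $(V,U)\in\Omega_w$, then $w(G)\ge w$.*

**Proof** The point $-(2+\rho)y_0-(1,0)$ is interior to $G$. By (5), the inequality $y_0\cdot x\le-1$ is valid for $G$, and $-y_0\in G$. Thus $y_0$ is the deepest cut.

A combination as in part 1 is $Y(0,\lambda)$ with $\bar\lambda=1$ and $\|\lambda\|^2\ge p^2/k$. The bound follows from (4).

For part 2, Farkas's lemma gives $N_G=Y(\mathbb R_+^{p+1})$. We check (1) for $u=Y(\mu,\lambda)$ and $u'=Y(\mu',\lambda')$ with nonnegative coefficients. When the sum of the two coefficient vectors is fixed, $(\mu,\lambda)$ ranges over a box, and the convex function $\|u\|$ is maximal at a vertex. We may thus assume that the two coefficient vectors have disjoint supports.

If $u\cdot u'\ge0$, then (1) is clear. Assume $u\cdot u'<0$. By Lemma 1.2, it is enough to prove $\angle(u,u')\le\pi-w$. This statement is symmetric in $u$ and $u'$, so we may take $\mu=0$. Let $I\neq\emptyset$ be the support of $\lambda$, put $t=|I|/p$, and scale $u$ so that $\bar\lambda=t$.

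Replace $\lambda$ by the indicator vector $\mathbf 1_I$, and replace the entries of $\lambda'$ outside $I$ by their mean. By (4), the negative number $u\cdot u'$ is unchanged and neither norm increases. The angle therefore does not decrease. We now have
$$\|u\|^2=tU(1-t+tV/U).$$
For any $s\ge0$, we can write $\lambda+s\lambda'=\tau\mathbf 1_I+(1-\tau)\mathbf 1$ with $\tau\in\mathbb R$. Dropping the first coordinate of $u+su'$ and minimizing over $\tau$ gives
$$\|u+su'\|^2\ge(1-\tau(1-t))^2+\tau^2t(1-t)U\ge\frac{tU}{1-t+tU}\ge\frac{\|u\|^2}{h(V,U)}.$$
Since $h(V,U)\le W$, Lemma 1.2 concludes the proof. ∎

## 5 Application to split polyhedra

Two constructions are needed. The first reproduces the facet cuts of a projected polytope in a split polyhedron. The second modifies $G$ so that deep facets appear exactly when a combinatorial problem has a solution. Neither loses much width.

### 5.1 From a projection to a split polyhedron

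**Definition (Simple split instance)** A simple split instance is a rational polytope $R\subset\mathbb R^n$, described by inequalities, with the following properties:

- $O$ is a vertex of $R$ at which exactly $n$ inequalities are active;
- the split polyhedron $Q$ for the disjunction $x_n\le-\frac12$ or $x_n\ge\frac12$ is full-dimensional.

This is a split on an integer variable with value $\frac12$ at a nondegenerate vertex. The proof below uses the Cayley embedding of a Minkowski sum, a device also used in [17].

**Theorem 5.1** *Let $P\subset\mathbb R^g\times\mathbb R^e$ be a rational polytope described by inequalities. Assume that its projection $S\subset\mathbb R^g$ is full-dimensional, with $0<\delta(S)\le1/4$. One can construct in polynomial time a simple split instance $R$ in dimension $n=g+e+1$ such that:*

1. *the map $y\mapsto(y,0,-2)$ is a bijection from the facet cuts of $S$ to those of $Q$, and sends the deepest cut to the deepest cut;*
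2. *$w(Q)\ge w(S)-18\,\delta(S)$;*
3. *for every nonempty set $D$ of facet cuts of $Q$, the point at which $\delta(D)$ is attained lies in $R$.*

**Proof** *Construction of $Q$.* Take an integer $L_0\ge1$ bounding the absolute values of the coordinates on $P$. Let $B=\{0\}\times[-1,1]^e$. The polytope $M=P+LB$ is full-dimensional, and its facet normals do not depend on $L>0$.

The facet and vertex complexities of a rational polyhedron are polynomially related [15, Theorem 10.2]. Applying this to $P$ and $P+B$, we compute an integer $\Delta\ge1$ of polynomial size such that every facet of $M$ has an integral outer normal $(y,z)$ with $\|(y,z)\|_\infty\le\Delta$. Fix $L=2(g+e)\Delta L_0$. For such a normal with $z\ne0$,
$$\sigma_M(y,z)=\sigma_P(y,z)+L\|z\|_1>0.$$
Hence every facet cut $(y,z)$ of $M$ has $z=0$.

Put $Q_0=2P\times\{-\frac12\}$, $Q_1=2LB\times\{\frac12\}$ and $Q=\operatorname{conv}(Q_0\cup Q_1)$. The section of $Q$ at $x_n=0$ is $M$, which projects onto $S$. Thus $Q$ is full-dimensional and $O\notin Q$. Moreover,
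$$\sigma_Q(y,z,\tau)=\max\{2\sigma_P(y,z)-\tau/2,\ \ 2L\|z\|_1+\tau/2\},\tag{6}$$
and therefore
$$\sigma_S(y)\le\sigma_P(y,z)+L\|z\|_1\le\sigma_Q(y,z,\tau).\tag{7}$$

*Part 1.* Let $(y,z,\tau)$ be a facet cut of $Q$. Its facet lies in neither hyperplane $x_n=\pm\frac12$, since $O$ satisfies $|x_n|\le\frac12$. The facet therefore meets both $Q_0$ and $Q_1$. Both terms in (6) equal $-1$, and the section of the facet at $x_n=0$ is a facet of $M$ defined by the cut $(y,z)$. Hence $z=0$ and $\tau=-2$. This section projects onto a face of $S$ of dimension at least $g-1$, so $y$ is a facet cut of $S$.

Conversely, let $y$ be a facet cut of $S$, with facet $F$. By (6), $(y,0,-2)$ is a cut for $Q$. Its face contains $Q_1$, which has dimension $e$. After the $e$ middle coordinates are deleted, this face becomes the $g$-dimensional pyramid with base $2F\times\{-\frac12\}$ and apex $(0,\frac12)$. The face thus has dimension $g+e$ and is a facet.

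Finally, (6) and (7) show that every $(y,z,\tau)\in Q^-$ has $y\in S^-$ and $\tau\le-2$. Also $(y,0,-2)\in Q^-$ for all $y\in S^-$. The statement on deepest cuts follows.

*Part 2.* Let $(y,z,\tau)\in N_Q$ be nonzero. By (7), $y\in N_S$. Evaluating at a point of $P$ above the projection of $O$ onto $S$ gives
$$\sigma_P(y,z)\ge-\delta(S)\|y\|-L_0\|z\|_1.$$
With (6), this yields
$$4L\|z\|_1\le-\tau\le4\delta(S)\|y\|+4L_0\|z\|_1.$$
Since $L\ge2L_0\ge2$, we obtain $|\tau|\le8\delta(S)\|y\|$ and $\|z\|\le\delta(S)\|y\|$. Thus $y\ne0$, and $(y,z,\tau)$ makes an angle of at most $9\delta(S)$ with $(y,0,0)$. The triangle inequality for angles gives part 2.

*Construction of $R$ and part 3.* Add $K(\frac12+x_n)$ to the right-hand sides of the inequalities describing $2P$. Add $K(\frac12-x_n)$ to those describing $2LB$. Together with $|x_n|\le\frac12$, these inequalities define a polytope $R'$. For a large enough $K$ of polynomial size, $R'$ contains $Q$ and the ball of radius $1/4$ about $O$. Its sections at $x_n=\mp\frac12$ are then exactly $Q_0$ and $Q_1$.

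Let $d^*$ be the deepest cut of $Q$. Choose a rational $\theta>0$ of polynomial size such that:

- all points and all facet cuts of $Q$ have $\ell_\infty$-norm at most $1/\theta$;
- the vectors $d^*+\theta e_j$, $1\le j\le n$, are linearly independent.

The first condition is ensured by the size bounds of [15], and the second excludes at most one positive value. Set
$$R=R'\cap\{x:(d^*+\theta e_j)\cdot x\le0,\ 1\le j\le n\}.$$
The new inequalities are valid for $Q$, and they are the only ones active at $O$. So $R$ is a simple split instance with split polyhedron $Q$.

Let $d$ be the shortest vector of $\operatorname{conv}D$. The point $-d/\|d\|^2$ has norm at most $\delta(Q)\le\delta(S)\le1/4$, so it lies in $R'$. It lies in $R$ because $(d^*+\theta e_j)\cdot d\ge\|d^*\|^2-1>0$. ∎

### 5.2 Hiding two facets

Consider a family of three-element subsets of $\{1,\dots,\nu\}$, with $\nu\ge3$. Call it *colourable* if some $z\in\{\pm1\}^\nu$ is constant on none of the triples. Deciding colourability is NP-complete [12].

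Let $\mathcal C$ consist of the vectors $\pm e_j$, the indicator vectors of the triples, and their negatives. Put
$$Z=\{z\in\mathbb R^\nu:c\cdot z\le1\text{ for all }c\in\mathcal C\}.$$
As in classical hardness proofs for norm maximization [13], the $\ell_1$-norm on $Z$ detects the answer. Every valid colouring belongs to $Z$. If the family is not colourable, each $z\in Z$ is nonnegative or nonpositive on some triple, and that triple contributes at most $1$ to $\|z\|_1$. In this case,
$$\|z\|_1\le\nu-2\qquad\text{for all }z\in Z.\tag{8}$$

Take $G$ as in section 4, and a rational $\eta$ with $0<\eta\le1/(3\nu)$. Let $P$ be the set of $(x,\xi,m,b)\in\mathbb R^{p+1}\times\mathbb R^\nu\times\mathbb R^{\mathcal C}\times\mathbb R$ satisfying
$$\begin{gathered}
m\ge0,\qquad\Big\|\xi-\sum_cm_cc\Big\|_\infty\le b,\qquad\|x\|_\infty\le1,\qquad r\cdot x\le0,\\
y_i\cdot x\le-\eta\Big(1+\sum_cm_c+(\nu-2)b\Big)\quad(1\le i\le p),\\
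y_0\cdot x\le-\eta\Big(1+\sum_cm_c+\nu b\Big).
\end{gathered}\tag{9}$$
The last inequality bounds $m$ and $b$, so $P$ is a polytope. Let $S$ be its projection onto the variables $(x,\xi)$.

**Theorem 5.2** *The polytope $S$ is full-dimensional, its deepest cut is $(y_0/\eta,0)$, and $\delta(S)=\eta$. Moreover:*

1. *$w(S)\ge w(G)-7\nu\eta$;*
2. *if the family is not colourable, every facet cut of $S$ has the form $(y_i/\eta,z)$ with $1\le i\le p$;*
3. *if $z$ is a valid colouring, then $(y_0/\eta,z)$ and $(y_0/\eta,-z)$ are facet cuts of $S$.*

**Proof** By linear programming duality,
$$\sigma_Z(\xi)=\min\Big\{\sum_cm_c:\ m\ge0,\ \sum_cm_cc=\xi\Big\}.$$
Taking $b=0$ in (9) therefore shows that $S$ contains
$$S_0=\{(x,\xi):\|x\|_\infty\le1,\ x\in\eta(1+\sigma_Z(\xi))G\}.$$
If $x$ is interior to $G$ and close to $-y_0$, then $(\eta x,0)$ is interior to $S_0$. So $S$ is full-dimensional. Also $(-\eta y_0,0)\in S_0$, while $y_0\cdot x\le-\eta$ on $S$. This identifies the deepest cut and its depth.

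*Part 1.* Let $(y,z)\in N_S$ be a unit vector. For each unit vector $\xi$ we have $\sigma_Z(\xi)\le\nu$, so $(-\eta(1+\nu)y_0,\xi)\in S_0$. Hence $\|z\|\le(1+\nu)\eta$.

Write $y=y'+y''$, where $y'$ is the projection of $y$ onto $N_G$. Then $y'\cdot y''=0$, and $y''$ belongs to the polar of $N_G$, which is the recession cone of $G$. If $y''\ne0$, then
$$\Big(-\eta y_0+\frac{y''}{2\|y''\|},\ 0\Big)\in S_0,$$
which gives $\|y''\|\le2\eta$.

Thus $(y,z)$ lies within distance $(\nu+3)\eta\le2\nu\eta<1$ of $(y',0)$. The angle between these vectors is at most $\arcsin(2\nu\eta)\le\pi\nu\eta$. Part 1 follows from the triangle inequality for angles.

*Part 2.* By (8), every point of $P$ satisfies $\sigma_Z(\xi)\le\sum_cm_c+(\nu-2)b$. Hence $S=S_0$. This polytope is described by inequalities that $O$ satisfies, together with the cuts $(y_i/\eta,z)$, where $1\le i\le p$ and $z$ is a vertex of $Z$. Every facet cut occurs in this description.

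*Part 3.* Since $z\in Z$, we have $z\cdot\xi\le\sum_cm_c+\nu b$ on $P$. So $(y_0/\eta,z)$ is a cut.

To find tight points, take $b=1$. Give the vectors $c=z_je_j$ arbitrary weights $t_j\in(0,1)$, and give all other vectors weight zero. Set
$$\xi=z+\sum_jt_jz_je_j,\qquad\theta=1+z\cdot\xi=1+\nu+\sum_jt_j<3\nu.$$
By (5), the point $x=-\eta\theta y_0$ satisfies (9). The inequalities for $y_1,\dots,y_p$ and the bound on $\|x\|_\infty$ are strict there. Therefore all nearby $x$ with $y_0\cdot x=-\eta\theta$ and $r\cdot x\le0$ give points of $S$ at which the cut is tight.

These $x$ form a set of dimension $p$, because $r\cdot y_0=0$. Since $\xi$ ranges over an open subset of $\mathbb R^\nu$, the face has dimension $p+\nu$ and is a facet. The same argument applies to $-z$. ∎

## 6 Complexity

**Theorem 6.1 (Matching hardness)** *Fix $0<w<\pi/2$ and $0<\varepsilon<1$. Let $k=k(n)\in\{1,\dots,n\}$ be computable in time polynomial in $n$. Among simple split instances with $w(Q)\ge w$, it is NP-hard to distinguish the following cases.*

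*(a) The deepest cut is the mean of two facet cuts, each of depth at least $(1-\varepsilon)\delta(Q)$.*

*(b) Every nonempty set of at most $k$ facet cuts is satisfied by a point of $R$ of norm at most $(1+\varepsilon)\gamma(w,k,n)\,\delta(Q)$.*

**Proof** Let $\varepsilon'>0$ be a small constant depending on $\varepsilon$. For $0<\theta<1$, concavity of $s\mapsto s^\theta$ gives
$$h(V^\theta,U^\theta)\le h(V,U)^\theta\le W^\theta<W\qquad\text{for }(V,U)\in\Omega_w.$$
As $h$ is continuous, the pairs $(1+\rho^2,\beta^2)$ with rational $\rho\ge0$, $\beta\ge1$ and $h<W$ are dense in $\Omega_w$. By compactness, there is a finite set $E$ of such pairs within $\ell_\infty$-distance $\varepsilon'$ of every point of $\Omega_w$. We have $E\subset\Omega_{w'}$ for some $w'\in(w,\pi/2]$. Both $E$ and $w'$ depend only on $w$ and $\varepsilon'$.

Given a family of triples, choose a polynomially bounded perfect square $p$ such that
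$$n=p+\nu+|\mathcal C|+3\qquad\text{satisfies}\qquad T^2\,\frac{n-p+1}n\le\varepsilon'.$$
Compute $k$ and $\kappa$, and choose $(V,U)\in E$ maximizing $\kappa V+(1-\kappa)U$. This maximum is at least $\Phi_w(\kappa)-\varepsilon'$. Choose a rational $\eta>0$ of polynomial size with
$$\eta\le\frac1{3\nu},\qquad(7\nu+18)\eta\le w'-w,\qquad(\nu+4)\eta^2\le\varepsilon'.$$

Apply Theorems 4.1, 5.2 and 5.1 in this order. In polynomial time we obtain a simple split instance in dimension $n$ with
$$w(Q)\ge w,\qquad\delta(Q)^{-2}=\eta^{-2}+4\le(1+\varepsilon')\eta^{-2}.$$

Suppose that $z$ is a valid colouring. Then $(y_0/\eta,\pm z,0,-2)$ are facet cuts whose mean is the deepest cut. Their squared norm is $\delta(Q)^{-2}+\nu\le(1+\varepsilon')\delta(Q)^{-2}$. This gives (a) when $\varepsilon'$ is small.

Suppose that the family is not colourable, and let $D$ be a nonempty set of at most $k$ facet cuts. Looking only at their first $p+1$ coordinates, we obtain from Lemma 1.1 and Theorems 4.1 and 5.2 that
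$$\delta(D)^{-2}\ge\frac n{k\eta^2}\Big(\frac knV+\frac{p-k}nU\Big).$$
Now $k/n\ge\kappa$, $(n-k+1)/n\ge1-\kappa$ and $U\le T^2$. The expression in parentheses is therefore at least
$$\kappa V+(1-\kappa)U-T^2\,\frac{n-p+1}n\ge\Phi_w(\kappa)-2\varepsilon'\ge(1-2\varepsilon')\Phi_w(\kappa).$$
Consequently,
$$\delta(D)^2\le\frac{1+\varepsilon'}{1-2\varepsilon'}\,\gamma(w,k,n)^2\,\delta(Q)^2.$$
With part 3 of Theorem 5.1, this gives (b) when $\varepsilon'$ is small. ∎

**Remark** Apply the construction to any fixed non-colourable family. This shows, without any complexity assumption, that for $w<\pi/2$ the bound of Theorem 3.2 cannot be multiplied by a constant larger than $1$. Taking the constraints of $R$ into account when measuring depth does not help.

**Corollary 6.2** *Let $w$ and $k(n)$ be as in Theorem 6.1, and consider simple split instances.*

1. *On instances with $w(Q)\ge w$, the maximal depth of at most $k$ facet cuts can be approximated in polynomial time with ratio $\gamma(w,k,n)$. Unless P = NP, no polynomial algorithm achieves ratio $(1+\varepsilon)\gamma(w,k,n)$ for a fixed $\varepsilon>0$.*
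2. *Deciding whether the facet cuts imply the deepest cut is NP-complete. It remains NP-hard on instances with $w(Q)\ge w$, whereas the answer is always yes if $w(Q)\ge\pi/2$.*
3. *With no restriction on the width, and unless P = NP, no polynomial algorithm achieves ratio $2^{-n^c}$ for the problem in part 1, for any fixed integer $c\ge1$. This includes the case $k=1$ of the deepest facet cut.*

**Proof** *Part 1.* Theorem 3.2 gives the algorithm, since the optimum is at most $\delta(Q)$. Conversely, use Theorem 6.1 with a tolerance $\varepsilon_1$ much smaller than $\varepsilon$. An algorithm with ratio $(1+\varepsilon)\gamma$ would return depth at least $(1+\varepsilon)(1-\varepsilon_1)\gamma\delta(Q)$ in case (a), and at most $(1+\varepsilon_1)\gamma\delta(Q)$ in case (b). These outcomes can be distinguished: squared depths are computed by quadratic programming, and $\gamma$ is approximated using the set $E$.

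*Part 2.* Suppose that $d^*$ is a convex combination of facet cuts. Those with positive weight lie in the hyperplane $d\cdot q^*=-1$, so at most $n$ are needed, by Carathéodory's theorem. These cuts have polynomial size. Each is certified by a validity test and $n$ affinely independent tight vertices of $Q$. The problem is therefore in NP.

For hardness, apply Theorem 6.1 with $k=n$ and $(1+\varepsilon)\sin w<1$. The answer is yes in case (a) and no in case (b). The last statement is contained in Theorem 3.2.

*Part 3.* Use the constructions of sections 4 and 5 with
$$p=1,\qquad\beta=1,\qquad\rho=2^{n^c+2},\qquad\eta=\frac1{3\nu},$$
where $n=\nu+|\mathcal C|+4$. All data have polynomial size, and $(\nu+4)\eta^2\le1$. A colourable family gives a facet cut of depth at least $\eta/\sqrt2$. Otherwise every facet cut has first block $y_1/\eta$, so any nonempty set of facet cuts has depth at most $\eta/\rho$. The gap $\rho/\sqrt2$ exceeds $2^{n^c}$. ∎

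## Conclusion

For full-dimensional rational split polyhedra, the worst-case loss of depth caused by using only facet cuts is governed by the angular width. At or above a right angle, the deepest cut decomposes into facet cuts in polynomial time. For a fixed smaller angle $w$, at most $n$ facet cuts keep the fraction $\sin w$ of the depth, and at most $k$ keep $\gamma(w,k,n)$. Neither factor can be improved by a constant, as a geometric bound or, unless P = NP, as an approximation ratio.

We do not claim that the bound for $k<n$ is the best approximation ratio when $w(Q)\ge\pi/2$. The reduction uses large coefficients, so it does not establish hardness in the strong sense. Algorithm 1 relies on the ellipsoid method and has not been tested numerically.
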